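# A Short Proof of Two Existence Theorems for Set-Valued Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach and Tuan proved two existence theorems for a set-valued vector quasiequilibrium problem on a product $E\times K$ of convex subsets of locally convex Hausdorff spaces. In both, the constraint map with values in $E$ is compact and acyclic. The constraint map with values in $K$ is continuous in the first theorem and has open lower sections in the second. We deduce both theorems, under their original hypotheses, from one statement about open covers. That statement is proved here from the Vietoris–Begle mapping theorem and finite partitions of unity; no fixed-point, selection or Künneth theorem is quoted. The proof also shows that in the second theorem, where $K$ is compact, $E$ need not be compact and one further hypothesis can be weakened.

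**Keywords** Vector quasiequilibrium problems · Set-valued maps · Existence theorems · Acyclic maps · Vietoris–Begle theorem

## 1 Introduction

Let $E$ and $K$ be subsets of topological vector spaces, and let $Y$ be a topological vector space. Let $A:E\times K\to 2^K$, $B:E\times K\to 2^E$ and $F,C:E\times K\times K\to 2^Y$ be set-valued maps. For a relation $\alpha\subset 2^Y\times 2^Y$, write $\alpha(a,b)$ when $(a,b)\in\alpha$. The following problem was posed by Sach and Tuan in Ref. [1].

**Problem $(\mathrm P_\alpha)$:** Find $(z_0,x_0)\in E\times K$ with $z_0\in B(z_0,x_0)$, $x_0\in A(z_0,x_0)$ and

$$\alpha\big(F(z_0,x_0,\eta),C(z_0,x_0,\eta)\big),\quad \forall \eta\in A(z_0,x_0).$$

It contains the problems of Ref. [2], whose results are corrected in Ref. [1]. Related problems are treated as variational relation problems in Refs. [3, 4]; in Ref. [4], existence is derived from known fixed-point theorems.

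The main results of Ref. [1] are its Theorems 3.1 and 4.1. They are proved there separately, through four lemmas. Both proofs rest on Park's fixed-point theorem for compact acyclic maps (Ref. [5]). They also quote the Künneth theorem, results on intersections and products of upper semicontinuous maps, a lemma of Ref. [6] on convex hulls of maps, and a continuous selection theorem. The depth lies in Park's theorem, which is itself the case of Theorem 3.1 in which $K$ is a point and the relations always hold.

In this paper, both theorems are obtained from a single covering statement (Proposition 2.1). Its proof applies one partition-of-unity formula to each of the two variables, and then uses the familiar ray argument on a Euclidean ball. Apart from textbook topology, the only result quoted is the Vietoris–Begle theorem. Each existence theorem then follows in a few lines. Theorem 3.1 below is Theorem 3.1 of Ref. [1], and Theorem 4.1 below contains Theorem 4.1 of Ref. [1] (see Remark 4.1).

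The individual devices are classical, and their sources are given in Remarks 2.1, 3.1 and 4.2. Our contribution is to arrange them into one short argument which includes the fixed-point step and needs none of the other auxiliary results listed above.

## 2 Preliminaries

Throughout, $X$ and $Z$ are locally convex Hausdorff topological vector spaces, and $E\subset Z$ and $K\subset X$ are nonempty convex sets. Subsets carry the induced topology. A polytope is the convex hull of a nonempty finite set.

We denote by $\tilde H_*$ reduced Čech homology with rational coefficients. A space is acyclic if it is nonempty and $\tilde H_*$ vanishes on it. We use the facts that the closed unit ball of $\mathbb R^n$, $n\ge1$, is acyclic, and that $\tilde H_{n-1}(\Sigma)\neq0$ for its boundary sphere $\Sigma$.

A set-valued map $f$ is called:

- *closed*, if its graph is closed;
- *compact*, if all its values lie in one compact subset of the target;
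- *continuous*, if it is upper semicontinuous (usc) and lower semicontinuous (lsc);
- *acyclic*, if it is usc and has compact acyclic values.

It has *open lower sections* if every set $f^{-1}(v)=\{u:v\in f(u)\}$ is open.

Two standard facts will be used (Ref. [7], Chap. 17). A usc map with compact values in a Hausdorff space is closed. If $f$ is lsc, $u_i\to u$ and $v\in f(u)$, then along a subnet there are $v_i\in f(u_i)$ with $v_i\to v$.

The following is the Vietoris–Begle mapping theorem (Ref. [8]).

**Theorem 2.1** *A continuous map between compact Hausdorff spaces, all of whose fibers are acyclic, induces isomorphisms on $\tilde H_*$.*

**Lemma 2.1** *Let $P$ be a polytope in a Hausdorff topological vector space, let $\Gamma$ be a compact Hausdorff space, and let $p,q:\Gamma\to P$ be continuous. If all fibers of $p$ are acyclic, then $p(\gamma)=q(\gamma)$ for some $\gamma\in\Gamma$.*

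*Proof* This is clear if $P$ is a point. Otherwise, identify $P$, by a homeomorphism, with the closed unit ball of some $\mathbb R^n$, $n\geq1$. Suppose that $p$ and $q$ agree nowhere. Let $r(\gamma)\in\Sigma$ be the point where the ray from $q(\gamma)$ through $p(\gamma)$ leaves the ball. Then $r:\Gamma\to\Sigma$ is continuous, and $r=p$ on $\Gamma_0:=p^{-1}(\Sigma)$.

Thus $p:\Gamma_0\to\Sigma$ factors through $\Gamma$, which is acyclic by Theorem 2.1. So it induces the zero map on $\tilde H_{n-1}$. But, by Theorem 2.1 again, it induces an isomorphism onto $\tilde H_{n-1}(\Sigma)\ne0$, a contradiction. □

**Lemma 2.2** *Let $\{U_w\}_{w\in T}$ be an open cover of a nonempty compact Hausdorff space $Q$, indexed by a convex subset $T$ of a topological vector space. Then there is a continuous map $f$ from $Q$ into a polytope contained in $T$ such that*

$$f(u)\in\operatorname{co}\{w\in T:u\in U_w\},\quad\forall u\in Q.$$

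*Proof* Take a finite subcover $U_{w_1},\dots,U_{w_m}$ and a partition of unity $\lambda_1,\dots,\lambda_m$ subordinate to it. Put $f=\sum_i\lambda_iw_i$. □

**Proposition 2.1** *Let $K$ be compact, and let $B:E\times K\to2^E$ be a compact closed map with acyclic values. For every open cover $\{U_\eta\}_{\eta\in K}$ of $E\times K$, there is a point $(z_0,x_0)\in E\times K$ such that*

$$z_0\in B(z_0,x_0),\qquad x_0\in\operatorname{co}\{\eta\in K:(z_0,x_0)\in U_\eta\}.$$

*Proof* Let $Q\subset E$ be a compact set containing all values of $B$. Lemma 2.2 gives a polytope $K_0\subset K$ and a continuous map $h:Q\times K\to K_0$ with

$$h(y,x)\in\operatorname{co}\{\eta\in K:(y,x)\in U_\eta\}.\tag{1}$$

Let $V$ be an open convex neighborhood of $0$ in $Z$. Applied to the cover of $Q$ by the sets $Q\cap(z-V)$, $z\in E$, the same lemma gives a polytope $E_V\subset E$ and a continuous map $g_V:Q\to E_V$ with $g_V(y)\in y+V$.

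Since $B$ is closed, the set

$$\Gamma=\{(z,x,y)\in E_V\times K_0\times Q:\ y\in B(z,x)\}$$

is compact. Define maps of $\Gamma$ into the polytope $E_V\times K_0$ by

$$p(z,x,y)=(z,x),\qquad q(z,x,y)=\big(g_V(y),h(y,x)\big).$$

The fibers of $p$ are copies of values of $B$. By Lemma 2.1, $p$ and $q$ agree at some point $(z_V,x_V,y_V)$, so that

$$y_V\in B(z_V,x_V),\qquad z_V-y_V\in V,\qquad x_V=h(y_V,x_V).\tag{2}$$

Direct the sets $V$ by reverse inclusion. Along a subnet, $(y_V,x_V)$ converges to a point $(z_0,x_0)$ of the compact set $Q\times K$. Since $Z$ is locally convex, $z_V-y_V\to0$, and so $z_V\to z_0$. The map $h$ does not depend on $V$. Hence (2) gives in the limit $z_0\in B(z_0,x_0)$ and $x_0=h(z_0,x_0)$, and (1) completes the proof. □

**Remark 2.1** Lemma 2.1 is a known coincidence theorem, going back to Eilenberg and Montgomery (Ref. [9]); see also Refs. [10, 11]. The proof above is the usual deduction of Brouwer's theorem from the homology of the sphere, carried out on $\Gamma$. Lemma 2.2 is the device used by Browder in Ref. [12], and $g_V$ is a Schauder projection.

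When $E$ is a point, Proposition 2.1 is the Fan–Browder theorem of Ref. [12]. When $K$ is a point, it is Park's theorem of Ref. [5]. Related results that combine acyclic maps with covers or selections appear in Refs. [5, 13, 14]. For compact $E$, the proposition also follows from the argument of Lemma 4.2 of Ref. [1], which relies on Park's theorem.

## 3 First Existence Result

From now on, $A,B,F,C$ are as in Sect. 1, $G,D:E\times K\times K\to2^Y$ are two further maps, and all six maps have nonempty values. The relations $\alpha$ and $\beta$ on $2^Y$ are arbitrary. We abbreviate $\alpha(F(z,x,\eta),C(z,x,\eta))$ to $\alpha[z,x,\eta]$, and $\beta(G(z,x,\eta),D(z,x,\eta))$ to $\beta[z,x,\eta]$. The two relations are linked by the following condition from Ref. [1].

**Condition (PS):** Whenever $(z,\xi)\in E\times K$ and $x\in A(z,\xi)$,

$$\big(\beta[z,x,\eta],\ \forall\eta\in A(z,\xi)\big)\ \Longrightarrow\ \big(\alpha[z,x,\eta],\ \forall\eta\in A(z,\xi)\big).$$

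Put

$$M=\{(z,x)\in E\times K:\ z\in B(z,x),\ x\in A(z,x)\}.$$

Taking $\xi=x$ in condition (PS), we see that $(z_0,x_0)$ solves Problem $(\mathrm P_\alpha)$ as soon as

$$(z_0,x_0)\in M\quad\text{and}\quad\beta[z_0,x_0,\eta],\ \ \forall\eta\in A(z_0,x_0).\tag{3}$$

Define maps $N_\beta,S_\beta:E\times K\to2^K$ by

$$N_\beta(z,\eta)=\{x\in K:\beta[z,x,\eta]\},$$

$$S_\beta(z,\xi)=\{x\in A(z,\xi):\beta[z,x,\eta],\ \forall\eta\in A(z,\xi)\}.$$

**Theorem 3.1** *Let $E\subset Z$ and $K\subset X$ be nonempty and convex. Suppose that $A$ is compact, continuous and closed-valued, that $B$ is compact and acyclic, and that condition (PS) holds. If $N_\beta$ is closed and $S_\beta$ has nonempty acyclic values, then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* The maps $A$ and $B$ are closed, being usc with compact values. To see that $S_\beta$ is closed, let $(z_i,\xi_i,x_i)\to(z,\xi,x)$ with $x_i\in S_\beta(z_i,\xi_i)$. Then $x\in A(z,\xi)$. Given $\eta\in A(z,\xi)$, choose along a subnet $\eta_i\in A(z_i,\xi_i)$ with $\eta_i\to\eta$. From $x_i\in N_\beta(z_i,\eta_i)$ we get $x\in N_\beta(z,\eta)$. Hence $x\in S_\beta(z,\xi)$.

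Thus $B\times S_\beta:E\times K\to2^{E\times K}$ is closed, and it is compact because $S_\beta\subset A$. Its values are acyclic, by Theorem 2.1 applied to the projection $B(z,\xi)\times S_\beta(z,\xi)\to B(z,\xi)$. Proposition 2.1, with $E\times K$ in place of $E$ and a one-point set in place of $K$, gives a fixed point of $B\times S_\beta$. This point satisfies (3). □

**Remark 3.1** The reduction to a fixed point of $B\times S_\beta$ is that of Ref. [1], and the first paragraph of the proof is a net version of Lemma 3.1 there. The gain is that the existence of the fixed point and the acyclicity of the product both come from Theorem 2.1.

## 4 Second Existence Result

We now turn to the case where $A$ has open lower sections. Define $N'_{\bar\beta}:E\times K\to2^K$ by

$$N'_{\bar\beta}(z,x)=\{\eta\in K:\beta[z,x,\eta]\text{ fails}\}.$$

**Theorem 4.1** *Let $E\subset Z$ and $K\subset X$ be nonempty and convex, with $K$ compact. Suppose that $A$ has convex values and open lower sections, that $B$ is compact and acyclic, that $M$ is closed in $E\times K$, and that condition (PS) holds. If $N'_{\bar\beta}$ has open lower sections and*

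$$x\notin\operatorname{co}N'_{\bar\beta}(z,x),\quad\forall(z,x)\in M,\tag{4}$$

*then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* For $\eta\in K$, consider the open set

$$U_\eta=A^{-1}(\eta)\cap\Big[\big((E\times K)\setminus M\big)\cup(N'_{\bar\beta})^{-1}(\eta)\Big].$$

Suppose that these sets cover $E\times K$. Since $B$ is closed, Proposition 2.1 gives a point $(z,x)$ such that $z\in B(z,x)$ and $x$ is a convex combination of points $\eta_j$ with $(z,x)\in U_{\eta_j}$. All $\eta_j$ lie in the convex set $A(z,x)$, so $(z,x)\in M$. Then all $\eta_j$ lie in $N'_{\bar\beta}(z,x)$, contrary to (4).

Hence some point $(z_0,x_0)$ belongs to no $U_\eta$. For each $\eta\in A(z_0,x_0)$, this means that $(z_0,x_0)\in M$ and that $\beta[z_0,x_0,\eta]$ holds. As $A(z_0,x_0)\ne\emptyset$, we obtain (3). □

**Remark 4.1** Theorem 4.1 of Ref. [1] assumes in addition that $E$ is compact. In place of condition (PS), it assumes condition (ps), namely that $\beta[z,x,\eta]$ implies $\alpha[z,x,\eta]$ whenever $(z,\xi)\in E\times K$ and $x,\eta\in A(z,\xi)$. Since (ps) implies (PS), that theorem is a special case of the one above.

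**Remark 4.2** Treating the points inside and outside $M$ differently is an idea taken from Lemmas 4.1 and 4.2 of Ref. [1], where Ref. [15] is cited for a related formula. The sets $U_\eta$ are the lower sections of the auxiliary map used there, with the convex hull left out. Proposition 2.1 accepts an arbitrary open cover, so no convexified map has to be built or shown to have open lower sections.

## References

1. Sach, P.H., Tuan, L.A.: Existence results for set-valued vector quasiequilibrium problems. J. Optim. Theory Appl. **133**, 229–240 (2007)
2. Hou, S.H., Yu, H., Chen, G.Y.: On vector quasiequilibrium problems with set-valued maps. J. Optim. Theory Appl. **119**, 485–498 (2003)
3. Luc, D.T.: An abstract problem in variational analysis. J. Optim. Theory Appl. **138**, 65–76 (2008)
4. Agarwal, R.P., Balaj, M., O'Regan, D.: A unifying approach to variational relation problems. J. Optim. Theory Appl. **155**, 417–429 (2012)
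5. Park, S.: Some coincidence theorems on acyclic multifunctions and applications to KKM theory. In: Tan, K.-K. (ed.) Fixed Point Theory and Applications, pp. 248–277. World Scientific, Singapore (1992)
6. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
7. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edn. Springer, Berlin (2006)
8. Begle, E.G.: The Vietoris mapping theorem for bicompact spaces. Ann. Math. **51**, 534–543 (1950)
9. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Am. J. Math. **68**, 214–222 (1946)
10. Nikaidô, H.: Coincidence and some systems of inequalities. J. Math. Soc. Jpn. **11**, 354–373 (1959)
11. Górniewicz, L.: Topological Fixed Point Theory of Multivalued Mappings, 2nd edn. Springer, Dordrecht (2006)
12. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
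13. Shioji, N.: A further generalization of the Knaster–Kuratowski–Mazurkiewicz theorem. Proc. Am. Math. Soc. **111**, 187–195 (1991)
14. Park, S.: Fixed points, intersection theorems, variational inequalities, and equilibrium theorems. Int. J. Math. Math. Sci. **24**, 73–93 (2000)
15. Ding, X.P.: Existence of solutions for quasi-equilibrium problems in noncompact topological spaces. Comput. Math. Appl. **39**, 13–21 (2000)
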